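# A Short, Self-Contained Analysis of ImpatientCapsAndRuns

Claude

*Autonomous unpublished manuscript*

## Abstract

ImpatientCapsAndRuns (ICAR), due to Weisz et al. (2020), finds a near-optimal algorithm configuration in an infinite pool while spending little time on poor candidates. Its published analysis is built on top of the analysis of an earlier procedure. We give a shorter, direct proof of its main theorem that cites only general-purpose inequalities. All samples are drawn in advance, one invariant keeps a good configuration in the race, and the work bounds are read off the algorithm's own tests. The parameter ranges, approximation factor, success probability and work bound are the published ones. One constant in the algorithm needs correcting: we raise the 26 in a sample size to 30, and show that the theorem is false with 26.

## 1 Introduction

The speed of a solver can depend heavily on its parameters. *Algorithm configuration* is the task of finding a parameter setting with small mean runtime on a given input distribution, while spending little time on test runs. Kleinberg et al. [7] gave the first procedure with worst-case guarantees, and improvements followed [8, 12], including CapsAndRuns (CAR) [13]. Weisz et al. [14] added a cheap preliminary test to CAR. For the resulting algorithm, ICAR, they proved a bound whose leading term charges only for configurations that can pass this test.

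Their proof, the only one we know of, consists of twelve lemmas and corollaries. It also imports six lemmas and the main theorem of [13], sometimes by appeal to their proofs. In this paper five lemmas replace both layers. The savings come from three sources.

- **Work is bounded deterministically.** If the algorithm has not stopped a configuration, then its stopping tests have not fired. Rearranging these tests bounds the time spent so far. No analysis of gaps or true variances is needed, and one lemma covers every stage.
- **One invariant protects a good configuration.** A good configuration can be lost only after the algorithm's global bound has become small. From then on, the configuration that last set the bound is itself good and cannot be eliminated.
- **The preliminary test is controlled by one order statistic.** This statistic does not depend on the execution, so survivors are counted by an ordinary binomial bound.

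Several ingredients come from [13, 14]. These are the choice of one good configuration per scale, the concentration estimates for it, the equal sharing of time, and the fact that the global bound dominates the capped mean of whichever configuration set it. Falling back on that configuration is one case in the proof of [14, Lemma 10]. The order-statistic bound occurs in [14, Lemma 15], where it only bounds the cost of the test. Drawing samples in advance is standard for bandits [9]. Our last lemma uses a classical change of measure [11] and a betting martingale [4], from which Orabona and Jun [10] derived empirical Bernstein bounds. We multiply two such martingales, as Kaufmann and Koolen [6] do for bandit arms.

Less closely related work on infinite pools includes frugal training [2], AC-Band [3] and utilitarian configuration [5]. These papers study other algorithms, under other assumptions or objectives.

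Section 2 sets up the model, and Section 3 states the algorithm and the theorem. Appendix A contains the full proof, Appendix B the counterexample, and Appendix C the inequalities we cite.

## 2 The Model

Configurations $i$ are drawn from a distribution $\Pi$, and instances $j$ from a distribution $\Gamma$. Running $i$ on $j$ takes time $R(i,j)\in[0,\infty)$. Runtime distributions may be unbounded and may have atoms. Define

$$R_\tau(i)=\mathbb E_{j\sim\Gamma}\min\{R(i,j),\tau\},\qquad t_q(i)=\inf\{t:\Pr\nolimits_{j\sim\Gamma}(R(i,j)>t)\le q\},\qquad R^q(i)=R_{t_q(i)}(i).$$

A runtime exceeds $t_q(i)$ with probability at most $q$, and is at least $t_q(i)$ with probability at least $q$. In particular,

$$R_\tau(i)\ge q\tau\qquad\text{whenever }\tau\le t_q(i).\tag{1}$$

The benchmark is $\mathrm{OPT}^\gamma_{\delta/2}=\inf\{x:\Pr_{i\sim\Pi}(R^{\delta/2}(i)\le x)\ge\gamma\}$.

**Definition 1** ([14]). A configuration $i$ is *$(\varepsilon,\delta,\gamma)$-optimal* when $R^\delta(i)\le(1+\varepsilon)\mathrm{OPT}^\gamma_{\delta/2}$.

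*Work* means runtime summed over all runs. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in $K/(\varepsilon\delta\gamma\zeta)$, with $K$ and $\zeta$ as below.

## 3 The Algorithm

We restate ICAR from [14]. Its inputs are $\varepsilon,\delta,\gamma$, a failure parameter $\zeta$, and a number of batches $K$. For $0\le k<K$ let

$$\gamma_k=2^k\gamma,\qquad \mathrm{OPT}_k=\mathrm{OPT}^{\gamma_k}_{\delta/2},\qquad n_k=\left\lceil\frac{\log(\zeta/K)}{\log(1-\gamma_k)}\right\rceil=\tilde{\mathcal O}(1/\gamma_k).$$

As is implicit in [14], $\gamma_{K-1}<1$, $n_K=0$ and $n=n_0$. The sample sizes and confidence levels are

$$b=\left\lceil\frac\beta\delta\log\frac{2n}\zeta\right\rceil,\qquad b'=\left\lceil32.1\log\frac{2K}\zeta\right\rceil,\qquad L_j=\log\frac{3nj(j+1)}\zeta .$$

The published value of $\beta$ is 26. For $j$ observations in $[0,\tau]$ with empirical variance $\bar\sigma^2$, the *width at level $L$* is $\bar\sigma\sqrt{2L/j}+3\tau L/j$.

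The algorithm keeps a global bound $T$, initially $\infty$. To *propose* $x$ is to set $T\leftarrow\min\{T,x\}$. We call the configuration that last set $T$ the *incumbent*. Every run uses a fresh instance.

**Algorithm 1: the thread of configuration $i$.**

1. (QuantileEst) Run $b$ instances in parallel until $\lceil(1-3\delta/4)b\rceil$ have finished. The cap $\tau_i$ is the runtime of the last of these. *Abort* if the work reaches $1.5Tb$.
2. (RuntimeEst) In step $j=1,2,\dots$, run one instance with timeout $\tau_i$. Let $\bar Y_{i,j}$ be the mean of the $j$ observations, and $C_{i,j}$ their width at level $L_j$.
   - *Reject* if $\bar Y_{i,j}-C_{i,j}>T$.
   - Otherwise propose $\bar Y_{i,j}+C_{i,j}$. If $j=b$, also propose $2\bar Y_{i,b}$.
   - *Accept*, with estimate $\bar Y_{i,j}$, if $C_{i,j}\le\frac\varepsilon3(2\bar Y_{i,j}-C_{i,j})$, that is, if $C_{i,j}\le\frac{2\varepsilon}{3+\varepsilon}\bar Y_{i,j}$.

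**Algorithm 2: the precheck of $i$.** If $T=\infty$ or $i$ is the incumbent, then $i$ passes at no cost. Otherwise:

1. Run $b'$ instances in parallel until $\lceil0.8b'\rceil$ have finished, and let $\tau'$ be the runtime of the last of these. Fail if the work reaches $1.9Tb'$.
2. Run $b'$ instances one by one with timeout $\tau'$, stopping early if their work exceeds $2.99Tb'$. Pass if and only if their mean minus their width at level $\log(3K/\zeta)$ is at most $T$.

**Algorithm 3: ICAR.** For $0\le k<K$, draw a batch $\mathcal N_k$ of $n_k-n_{k+1}$ configurations from $\Pi$. Repeated draws count as distinct. Let $\mathcal N_{-1}$ be the set of all $n$ draws.

1. In *stage* $k=K-1,\dots,0$, precheck $\mathcal N_k$. Then run the threads of the configurations that pass, giving all running threads equal time. Pause each thread after step $b$.
2. In *stage* $-1$, precheck $\mathcal N_{-1}$ and resume the paused threads of those that pass. Stop when only one of them remains, or all remaining ones have accepted. Return the sole survivor, or the one with the smallest estimate.

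A configuration is *eliminated* when it fails a precheck, aborts or is rejected. The pseudocode of [14] does not say whether a configuration that fails its first precheck and passes its second is then given a thread. Our proof covers both readings.

**Theorem 1.** *Let $\varepsilon\in(0,1/3)$, $\delta\in(0,0.2)$, $\gamma\in(0,1)$, $K\ge1$, $\zeta\in(0,1/12)$ and $\beta=30$. With probability at least $1-12\zeta$, ICAR returns an $(\varepsilon,\delta,\gamma)$-optimal configuration, and its total work is*

$$\tilde{\mathcal O}\left(\frac{\mathrm{OPT}_0}{\varepsilon^2\delta\gamma}F(38\,\mathrm{OPT}_0)+\sum_{k=0}^{K-2}\frac{\mathrm{OPT}_k}{\gamma_k}\left(1+\frac{F(38\,\mathrm{OPT}_{k+1})}\delta\right)+\frac{\mathrm{OPT}_{K-1}}{\delta\gamma_{K-1}}\right),\tag{2}$$

*where $F(x)=\Pr_{i\sim\Pi}(R^{0.35}(i)\le x)+4\zeta/K$. For any constant $\beta\ge26$, the work bound holds with probability at least $1-8\zeta$, and both conclusions hold with probability at least $1-11\zeta-n(\zeta/(2n))^{\beta/30}$.*

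**Discussion.** *(i)* The first claim is Theorem 1 of [14], with 26 replaced by 30 in the definition of $b$. Some correction is unavoidable, because with $\beta=26$ the output can be suboptimal with probability above $12\zeta$ (Appendix B).

*(ii)* With the published acceptance test, adding up two confidence widths gives only the approximation factor $(1+\varepsilon)/(1-\varepsilon/3)$. The sole purpose of Lemma 6 is to reach $1+\varepsilon$ without altering the test. A reader content to run ICAR with $2\varepsilon/3$ in place of $\varepsilon$ can skip it.

**Proof sketch.** We fix a good configuration $g_k$ for each scale $\gamma_k$, and one event on which the samples are typical (Lemma 2). On this event $g_k$ is either eliminated because $T\le\mathrm{OPT}_k$, or it quickly brings $T$ down to $3\,\mathrm{OPT}_k$ (Lemma 3). The algorithm's tests turn this bound on $T$ into bounds on the work per thread (Lemma 4) and the number of threads (Lemma 5). At the end, either $g_0$ or the incumbent is a survivor with capped mean at most $\mathrm{OPT}_0$, and the output is compared with it (Lemma 6).

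## 4 Conclusions

The guarantee for ICAR can be proved without a prior analysis of CAR. Once the global bound is known to fall quickly, the stopping rules themselves limit the work. We have treated the worst-case bound stated in the main theorem of [14], and not the problem-dependent refinement mentioned in its discussion.

## A Proof of Theorem 1

For each configuration, draw in advance all the instances that its thread and its two prechecks could use. Caps, sample means and widths are then defined whether or not the algorithm computes them. They depend neither on $T$ nor on the schedule.

Let $\mu_i=R_{\tau_i}(i)$. Let $Q_i$ be the work needed to complete QuantileEst, and $Q'$ the work needed to complete step 1 of a given precheck. Each is the sum of the sampled runtimes, truncated at the resulting cap. Counting the runtimes that reach the cap gives

$$Q_i\ge\tfrac34\delta b\,\tau_i,\qquad Q'\ge0.2\,b'\tau'.\tag{3}$$

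### A.1 Formal Proof

**Lemma 2.** *There is an event $E$ of probability at least $1-7.5\zeta$ on which the following hold.*

- *(a) Every $i$ satisfies $\tau_i\le t_{\delta/2}(i)$, $\;Q_i\le1.5bR^{\delta/2}(i)$, $\;\mu_i/2\le\bar Y_{i,b}\le1.5\mu_i$, and $|\bar Y_{i,j}-\mu_i|\le C_{i,j}$ for all $j$.*
- *(b) For $0\le k<K$, some member of $\mathcal N_k\cup\dots\cup\mathcal N_{K-1}$ has $R^{\delta/2}\le\mathrm{OPT}_k$. Call the first such member $g_k$.*
- *(c) Each $g_k$ passes its first precheck if $T>\mathrm{OPT}_k$, and $g_0$ passes its second if $T>\mathrm{OPT}_0$.*
- *(d) For $-1\le k\le K-2$, at most $2|\mathcal N_k|F(38\,\mathrm{OPT}_{k+1})+\log(K/\zeta)$ members of $\mathcal N_k$ have $\tau'\le38\,\mathrm{OPT}_{k+1}$ in stage $k$.*

*Proof.* We use the Chernoff bound of Appendix C, with ratio $c$ and size $\rho$. For sums of capped runtimes, (1) supplies the value of $\rho$. Claims about a zero cap hold trivially.

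(a) If $\tau_i>t_{\delta/2}(i)$, then more than $3\delta b/4$ of the $b$ runtimes exceed $t_{\delta/2}(i)$. Otherwise $Q_i$ is at most the sum of these runtimes capped at $t_{\delta/2}(i)$. Apply the Chernoff bound to this count, to this sum, and, given $\tau_i\le t_{\delta/2}(i)$, to both tails of $b\bar Y_{i,b}$. Each time $c\in\{1/2,3/2\}$ and $\rho=\delta b/2\ge13\log(2n/\zeta)$, so each of the four bounds fails with probability at most $\zeta/(2n)$. Given $\tau_i$, the empirical Bernstein bound fails for some $j$ with probability at most $\sum_j3e^{-L_j}=\zeta/n$. The total over all $i$ is $3\zeta$.

(b) Each $k$ fails with probability at most $(1-\gamma_k)^{n_k}\le\zeta/K$. The total is $\zeta$.

(c) The first precheck of $g_{K-1}$ has $T=\infty$, which leaves $K$ prechecks to consider. Fix one, of $g=g_k$, and let $r=R^{0.1}(g)$. Since $\delta/2<0.1$, we have $r\le\mathrm{OPT}_k$. Use the Chernoff bound with $c\in\{2,1.9\}$ and $\rho=0.1b'$, once for a count and twice for a sum. Except with probability $3\zeta/(2K)$, we have $\tau'\le t_{0.1}(g)$, and in each of the two steps the $b'$ runtimes capped at $t_{0.1}(g)$ sum to at most $1.9b'r$. Except with probability $\zeta/K$, the mean minus the width of the full sample in step 2 is at most $R_{\tau'}(g)$. If $T>\mathrm{OPT}_k$, then neither work limit is reached and $R_{\tau'}(g)\le r<T$, so $g$ passes. The total is $2.5\zeta$.

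(d) Let $x=38\,\mathrm{OPT}_{k+1}$. If $R^{0.35}(i)>x$, then $t_{0.35}(i)>x$, so each runtime of $i$ exceeds $x$ with probability at least $0.35$. But $\tau'\le x$ requires that at most $0.2b'$ of them do. This has probability at most $\zeta/K$, by the Chernoff bound with $c=4/7$ and $\rho=0.35b'$. So the count in (d) is a binomial variable $B$ with success probability at most $F(x)$, and $\mathbb Ee^B\le e^{2|\mathcal N_k|F(x)}$. By Markov's inequality each $k$ fails with probability at most $\zeta/K$. The total is $\zeta$. ∎

The next three lemmas are deterministic consequences of $E$.

**Lemma 3.** *Under $E$, the following hold for $0\le k<K$.*

- *(a) The incumbent $i$ has $\mu_i\le T$, and is not eliminated while it is the incumbent.*
- *(b) If $g_k$ is eliminated in the stage of its batch, then $T\le\mathrm{OPT}_k$. For $g_0$ this also holds in stage $-1$.*
- *(c) We have $T\le3\,\mathrm{OPT}_k$ once stage $k$ has ended, and also once any thread has done more than $3b\,\mathrm{OPT}_k$ work in that stage.*

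*Proof.* (a) By Lemma 2(a), every proposal of $i$ is at least $\mu_i$, and $i$ can be rejected only when $\mu_i>T$. The incumbent has already completed QuantileEst, and it passes prechecks automatically.

(b) While $T>\mathrm{OPT}_k$, the configuration $g_k$ passes the prechecks in question. It also has $Q_{g_k}<1.5Tb$ and $\mu_{g_k}\le R^{\delta/2}(g_k)<T$, so it neither aborts nor is rejected.

(c) The batch of $g_k$ is processed in stage $k$ or earlier. Its thread, if started, stops or pauses after work at most $Q_{g_k}+b\bar Y_{g_k,b}\le3b\,\mathrm{OPT}_k$. Since threads get equal time, at either moment named in (c) one of the following has happened.

- It was eliminated. Then (b) applies.
- It completed step $b$ and proposed $2\bar Y_{g_k,b}\le3\,\mathrm{OPT}_k$.
- It accepted. Then $C\le\bar Y/5$ at that step, so it proposed $\bar Y+C\le1.5(\bar Y-C)\le1.5\,\mathrm{OPT}_k$. ∎

**Lemma 4.** *Put $\mathrm{OPT}_{-1}=\mathrm{OPT}_0$. Under $E$, a thread started in stage $k$ takes finitely many steps. Its total work is $\tilde{\mathcal O}(\mathrm{OPT}_k/\delta)$, plus $\tilde{\mathcal O}(\mathrm{OPT}_0/(\varepsilon^2\delta))$ if it runs in stage $-1$.*

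*Proof.* We drop the index $i$. By Lemma 3(c) and the abort rule, QuantileEst does at most $4.5b\,\mathrm{OPT}_k$ work. If it completes, then (3) gives $\tau\le6\,\mathrm{OPT}_k/\delta$.

The first $j$ steps of RuntimeEst cost $S_j=j\bar Y_j$. Since $\bar\sigma^2\le\tau\bar Y_j$, the AM–GM inequality gives

$$jC_j\le\sqrt{2\tau L_jS_j}+3\tau L_j\le\eta S_j+4\tau L_j/\eta\qquad\text{for all }\eta\in(0,1].\tag{4}$$

Suppose that the thread begins step $j+1$, where $j\ge1$.

*It did not accept in step $j$.* So $jC_j>\varepsilon S_j/2$, and (4) with $\eta=\varepsilon/4$ gives $S_j<64\tau L_j/\varepsilon^2$. By (1), Lemma 2(a), and (4) with $\eta=1$,

$$j\delta\tau/2\le j\mu\le S_j+jC_j<132\,\tau L_j/\varepsilon^2 .$$

Thus $j<264L_j/(\varepsilon^2\delta)$. As $L_j$ is logarithmic in $j$, it follows that $j=\tilde{\mathcal O}(1/(\varepsilon^2\delta))$ and $L_j=\tilde{\mathcal O}(1)$.

*It was not rejected in step $j$.* So $S_j-jC_j\le jT$ for the value of $T$ at that step, and (4) with $\eta=1/2$ gives

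$$S_j\le2jT+16\tau L_j=2jT+\tilde{\mathcal O}(\mathrm{OPT}_k/\delta).$$

If step $j$ took place in stage $k\ge0$, then $j\le b$, and by Lemma 3(c) either $S_j\le3b\,\mathrm{OPT}_k$ or $T\le3\,\mathrm{OPT}_k$. If it took place in stage $-1$, then $T\le3\,\mathrm{OPT}_0$. In each case $S_j$ obeys the claimed bound. The last step that the thread begins adds at most $\tau$. ∎

**Lemma 5.** *Under $E$, for $-1\le k\le K-2$, the prechecks of stage $k$ cost $\tilde{\mathcal O}(\mathrm{OPT}_{k+1}/\gamma_{k+1})$ in total, and $\tilde{\mathcal O}(F(38\,\mathrm{OPT}_{k+1})/\gamma_{k+1})$ configurations pass them.*

*Proof.* We have $|\mathcal N_k|=\tilde{\mathcal O}(1/\gamma_{k+1})$, and $T\le3\,\mathrm{OPT}_{k+1}$ by Lemma 3(c). By (3), a precheck that reaches step 2 has $\tau'\le9.5T\le38\,\mathrm{OPT}_{k+1}$. So each precheck costs at most $(1.9b'+2.99b'+9.5)T$. Moreover, every passing configuration other than the incumbent is counted in Lemma 2(d). The additive terms $1+\log(K/\zeta)$ are absorbed, because $R^{0.35}\le R^{\delta/2}$ implies $F(38\,\mathrm{OPT}_{k+1})\ge\gamma_{k+1}$. ∎

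It remains to compare the final estimates. Let $J_i$ be the first step at which the pre-drawn samples of $i$ satisfy the acceptance test, and put $\hat Y_i=\bar Y_{i,J_i}$. Let $U_i$ be the smallest proposal in steps $1,\dots,J_i$. If $\tau_i=0$, then $J_i=1$. Otherwise $C_{i,j}\to0$ and $\bar Y_{i,j}\to\mu_i>0$ almost surely, so $J_i$ is finite.

**Lemma 6.** *Outside an event of probability $3.5\zeta$, the event $E$ implies the following for all $i$.*

- *(a) If $U_i\le\mathrm{OPT}_0$, then $\hat Y_i\le\mathrm{OPT}_0$.*
- *(b) If $\hat Y_i\le\hat Y_{g_0}$, then $\mu_i\le(1+\varepsilon)\mu_{g_0}$.*

*Proof.* Condition on the configurations and their caps. We may assume that $g=g_0$ exists and that $\mu_i\ge\delta\tau_i/2$ for all $i$, since otherwise $E$ fails. Write $Y_1,Y_2,\dots$ for the observations of $i$, and drop the index where possible.

(a) We show that $A=\{U<x<\hat Y\}$ has probability at most $1.5\zeta/n$ for every $x$. Letting $x\downarrow\mathrm{OPT}_0$ and summing over $i$ then gives (a), at a cost of $1.5\zeta$.

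The proof of Lemma 2(a) shows that, for *any* law on $[0,\tau]$ with mean at least $\delta\tau/2$, some proposal falls below the mean with probability at most $1.5\zeta/n$. This settles $x\le\mu$. If $x\ge\operatorname{ess\,sup}Y_1$, then $A$ is null.

Otherwise let $\phi(\lambda)=\log\mathbb Ee^{\lambda Y_1}$ and choose $\lambda>0$ with $\phi'(\lambda)=x$. Reweighting each observation by $e^{\lambda y-\phi(\lambda)}$ gives a law $\Pr'$ with mean $x$. Convexity gives $\phi(\lambda)\le\lambda x$, so on $A\cap\{J=j\}$ the likelihood ratio $e^{j(\lambda\bar Y_j-\phi(\lambda))}$ is at least 1. Hence $\Pr(A)\le\Pr'(A)\le1.5\zeta/n$.

(b) The idea is that two independent estimates are unlikely both to err by nearly a full width. At step $J$, write $p=\bar\sigma\sqrt{2L_J/J}$ and $z=\tau L_J/J$, so that $C=p+3z$. Put

$$D=p+z,\qquad d=\hat Y-\mu,\qquad u=\min\{1,|d|/D\},$$

with $u=0$ if $Y_1$ is constant. Let $M$ be the betting martingale of Appendix C, stopped at $J$, so that $\mathbb EM\le1$. We claim that

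$$u\ge1/2\quad\Longrightarrow\quad M\ge\tfrac12(3n/\zeta)^{u^2}.\tag{5}$$

Let $s=u\sqrt{2L_J/J}$, so that $|d|\ge\bar\sigma s+\tau s^2/2$. Take

$$\lambda=\frac{s\operatorname{sign}d}{\bar\sigma+\tau s},\qquad f(y)=\frac{1+\lambda(y-\hat Y)}{1-\lambda d}.$$

Since $|\lambda|\tau\le1$ and $|d|<\tau$, the function $f$ is nonnegative on $[0,\tau]$, and $f(\mu)=1$. Using $\log(1+v)\ge v-\frac{v^2}{2(1-|v|)}$ for $|v|<1$, we get

$$\frac1J\sum_{l\le J}\log f(Y_l)\ge\lambda d-\frac{\lambda^2\bar\sigma^2}{2(1-|\lambda|\tau)}=|\lambda|\Big(|d|-\frac{\bar\sigma s}2\Big)\ge\frac{s^2}2 .$$

(If $\bar\sigma=0$, the subtracted term is absent.) So $M\ge e^{u^2L_J}/(2\sqrt J)$, and (5) follows from $e^{L_J}\ge3nJ^2/\zeta$.

By (5) and Markov's inequality, $\Pr(u_i=1)\le2\zeta/(3n)$. If $i\ne g$ and $u_i+u_g>3/2$, then both terms exceed $1/2$ and $u_i^2+u_g^2>1$. Hence $M_iM_g\ge3n/(4\zeta)$, which by independence has probability at most $4\zeta/(3n)$. Exclude these events for all $i$, at a cost of $2\zeta$.

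Finally, $p^2\le2z\hat Y$ and $C\le\hat Y/5$ give $CD\le p^2+4zC\le4z\hat Y=2(C-D)\hat Y$. Solving for $D$ and using $C\le\frac{2\varepsilon}{3+\varepsilon}\hat Y$ gives $D\le\frac{2\varepsilon}{3+2\varepsilon}\hat Y$.

Now let $i\ne g$ have $\hat Y_i\le\hat Y_g$, and put $w=\frac{2\varepsilon}{3+2\varepsilon}\hat Y_g$. Then $D_i,D_g\le w$ and $\mu_g\ge\hat Y_g-w=3w/(2\varepsilon)$. Therefore

$$\mu_i-\mu_g\le|d_i|+|d_g|\le(u_i+u_g)w\le\tfrac32w\le\varepsilon\mu_g.\qquad∎$$

*Proof of Theorem 1.* **Work.** Assume $E$. The prechecks of stage $K-1$ are free, and by Lemma 5 the others cost $\tilde{\mathcal O}(\sum_{k=0}^{K-1}\mathrm{OPT}_k/\gamma_k)$. Stage $K-1$ has $\tilde{\mathcal O}(1/\gamma_{K-1})$ threads, and Lemma 5 bounds the number of threads in each later stage. Multiplying these counts by the costs in Lemma 4 and summing gives (2). In particular, ICAR terminates.

**Correctness.** Assume $E$ and the conclusions of Lemma 6. Together they hold with probability at least $1-11\zeta$. Let $I$ be the output, and consider the final value of $T$.

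- If $T>\mathrm{OPT}_0$, then $g_0$ survives by Lemma 3(b). So either $I=g_0$ or $\hat Y_I\le\hat Y_{g_0}$. By Lemma 6(b), $\mu_I\le(1+\varepsilon)\mu_{g_0}\le(1+\varepsilon)\mathrm{OPT}_0$.
- If $T\le\mathrm{OPT}_0$, then the incumbent $i$ survives and has $\mu_i\le\mathrm{OPT}_0$, by Lemma 3(a). Also $U_i\le T$. So either $I=i$, or $\hat Y_I\le\hat Y_i\le\mathrm{OPT}_0$ by Lemma 6(a). In the latter case the acceptance test gives $\mu_I\le\hat Y_I+C_{I,J_I}\le(1+\varepsilon)\mathrm{OPT}_0$.

Thus $R^\delta(I)\le\mu_I\le(1+\varepsilon)\mathrm{OPT}_0$, provided that $\tau_I\ge t_\delta(I)$.

If $\tau_i<t_\delta(i)$, then at most $3\delta b/4$ of the $b$ runtimes in QuantileEst reach $t_\delta(i)$. By the Chernoff bound with $c=3/4$ and $\rho=\delta b$, this happens for some $i$ with probability at most $ne^{-\delta b/30}\le n(\zeta/(2n))^{\beta/30}$. For $\beta=30$ this equals $\zeta/2$. ∎

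## B The Constant in the Sample Size

The analysis in [14] lowers the value of $b$ used in [13] and asserts that the guarantee on the cap is unaffected. The lower half of that guarantee, $\tau_i\ge t_\delta(i)$, is affected, and so is the theorem. Below, $\mathrm{kl}$ denotes binary relative entropy.

**Proposition 7.** *Let $\beta=26$, $K=1$, $\gamma=1/2$, $\delta=0.05$ and $\varepsilon\in(0,1/3)$. There is a problem on which, for all small enough $\zeta$, ICAR fails to return an $(\varepsilon,\delta,\gamma)$-optimal configuration with probability at least $\zeta^{0.95}>12\zeta$.*

*Proof.* Let $\Pi$ be uniform on two configurations. The *steady* one always takes time 2. The *risky* one takes time 100 with probability $0.0501$, and time 1 otherwise. Then $\mathrm{OPT}_0=2$. The risky configuration has $R^\delta>5$, so it is not $(\varepsilon,\delta,\gamma)$-optimal.

Suppose that the first draw is risky, that its cap is 1, and that its second precheck has $\tau'=1$. Every runtime is at least 1, so $T\ge1$ throughout. This draw is therefore never eliminated, and its estimate is 1. Steady draws have estimate 2, so the output is risky.

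As $\zeta\to0$, we have $n=\lceil\log_2(1/\zeta)\rceil$ and $b=(520+o(1))\log(1/\zeta)$. The first draw is risky with probability $1/2$. Given this, $\tau'=1$ with probability tending to 1. Independently, the cap is 1 if exactly $\lfloor0.0375b\rfloor$ of the $b$ runs are long. By Stirling's formula this has probability $e^{-b(\kappa+o(1))}$, where $\kappa=\mathrm{kl}(0.0375,0.0501)<0.001821$. The claim follows because $520\kappa<0.947$. ∎

This does not affect the main experiments of [14], which use $\delta=0.1$. There the relative-entropy form of the Chernoff bound replaces the last estimate in Appendix A by $ne^{-b\,\mathrm{kl}(0.075,0.1)}\le n(\zeta/(2n))^{0.979}$ for $\beta=26$. This is at most $\zeta$ whenever $2n/\zeta\le10^{14}$.

## C High-Probability Tail Bounds

**Chernoff bound.** Let $S$ be a sum of independent variables in $[0,r]$, where $r>0$. Let $\nu\ge\rho r$ and $h(c)=c\log c-c+1$.

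- If $c>1$ and $\mathbb ES\le\nu$, then $\Pr(S\ge c\nu)\le e^{-\rho h(c)}$.
- If $0<c<1$ and $\mathbb ES\ge\nu$, then $\Pr(S\le c\nu)\le e^{-\rho h(c)}$.

We use that $h(1/2)$, $h(4/7)$ and $h(3/2)$ exceed $0.1$, that $h(2)>h(1.9)>0.319$, and that $h(3/4)>1/30$.

**Empirical Bernstein bound** [1, Theorem 1]. Let $Y_1,\dots,Y_j$ be i.i.d. in $[0,\tau]$ with mean $\mu$. Let $\bar Y$ be their average and $\bar\sigma^2=\frac1j\sum_l(Y_l-\bar Y)^2$. For every $L>0$, with probability at least $1-3e^{-L}$,

$$|\bar Y-\mu|\le\bar\sigma\sqrt{2L/j}+3\tau L/j .$$

**Betting martingale** ([4]; see [10, Section 3] for this use). Let $Y_1,Y_2,\dots$ be i.i.d. in $[0,\tau]$ with mean $\mu\in(0,\tau)$. The affine functions that are nonnegative on $[0,\tau]$ and equal 1 at $\mu$ are

$$f_\theta(y)=\theta\frac y\mu+(1-\theta)\frac{\tau-y}{\tau-\mu},\qquad\theta\in[0,1].$$

The average of $\prod_{l\le j}f_\theta(Y_l)$ over $\theta\sim\mathrm{Beta}(1/2,1/2)$ is a nonnegative martingale in $j$ with mean 1. By the regret bound for this portfolio, on every sample path it is at least

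$$\binom{2j}{j}4^{-j}\max_\theta\prod_{l\le j}f_\theta(Y_l)\;\ge\;\frac1{2\sqrt j}\max_\theta\prod_{l\le j}f_\theta(Y_l).$$
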